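\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.9cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Cor}[Th]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Th]{Definition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{Ex}[Th]{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Cev}{\mathcal{C}_{ev}}

\begin{document}

\title[Conditional convergence of multivariate Extreme Value copulas]{On conditional convergence of multivariate Extreme Value copulas, max-linear approximation and nonparametric prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Keywords}
Extreme Value copula, Markov kernel, max-linear model, weak convergence, dependence measure, minimax estimation

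\begin{abstract}
For bivariate Extreme Value copulas uniform convergence is known to imply convergence of the conditional distributions. We determine what remains of this fact for $k\ge2$ predictors. Uniform convergence always preserves the conditional distributions given the predictors \emph{and} the Poisson points that generate two or more of them. The possible limits of the Azadkia--Chatterjee coefficient therefore fill an explicit interval, which uniformly valid rank-based confidence intervals cannot improve upon. For regular limits (absolutely continuous predictors with positive spectral density) the interval is a single point only for max-linear regression models. Under a further non-degeneracy condition, fulfilled by the non-degenerate Gumbel and H\"usler--Reiss copulas, convergence of the coefficient forces the predictors to converge in total variation, and the kernels of all max-linear approximations converge to one and the same wrong limit. Smoothing restores weak conditional convergence for every regular limit. With known margins and H\"older smoothness $\beta$, the minimax rate for the conditional distribution at a point is $n^{-\beta/(2\beta+k-1)}$.
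\end{abstract}

\section{Introduction}

Suppose that $(X,Y)=(X_1,\ldots,X_k,Y)$ has an Extreme Value copula $C$ and that $Y$ is to be predicted from $X$. The object needed is the conditional distribution (Markov kernel) of $Y$ given $X$, whereas approximation schemes and nonparametric estimators usually provide a copula that is uniformly close to $C$. For $k=1$ this makes no difference. Kasper, Fuchs and Trutschnig \cite{KFT} proved that for bivariate Extreme Value copulas, and for bivariate Archimedean copulas, uniform convergence is equivalent to weak convergence of almost all conditional distributions. In these two classes every consistent estimator of the copula thus yields consistent estimators of the kernel and of the dependence measure of \cite{Chatterjee,Dette}.

The Archimedean half of this result has been extended to all dimensions \cite{Kasper,KDT}, and bivariate Archimax copulas are studied in \cite{DT}. General criteria for the continuity of kernel-based dependence measures can be found in \cite{AF,AW}, and the consequences of their discontinuity in the class of all copulas in \cite{BD}. For Extreme Value copulas with $k\ge2$ the question has, to the best of our knowledge, remained open. It is of practical relevance, since copulas with discrete spectral measure (max-linear copulas) are uniformly dense and are used both for approximate conditional sampling \cite{WS} and for nonparametric estimation \cite{GS}.

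The answer is best phrased in terms of the representation of $(X,Y)$ as the componentwise maximum of Poisson points, or storms. Call a storm concurrent if it attains at least two of the maxima $X_1,\ldots,X_k$. The ratio of these two maxima does not depend on the size of the storm, so after an arbitrarily small change of the model it can identify the storm. We show that this is the only information a small change can reveal: once the concurrent storms are added to the conditioning variables, the equivalence of \cite{KFT} holds for all Extreme Value copulas in all dimensions (Theorem \ref{th:main}). As a consequence, the limits of the coefficient $T$ of Azadkia and Chatterjee \cite{AC} along sequences converging uniformly to $C$ form exactly an explicit interval $[T(C),T^*(C)]$ (Theorem \ref{th:interval}). The same interval describes what uniformly valid rank-based confidence bounds can achieve (Theorem \ref{th:conf}).

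More can be said if $k\ge2$ and the limit $C$ is \emph{regular}, i.e., if $X$ is absolutely continuous with positive spectral density. Uniform convergence to $C$ then implies conditional convergence if, and only if, $Y$ follows a max-linear regression on $X$ (Theorem \ref{th:regression}). If $C$ also fulfills a non-degeneracy condition, which we verify for the Gumbel and H\"usler--Reiss families, then convergence of the single number $T$ along a uniformly convergent sequence forces the laws of the predictors to converge in total variation (Theorem \ref{th:tv}). Under the same condition the kernels of \emph{every} max-linear approximation converge to the same explicit limit, and this limit is wrong at almost every point (Theorem \ref{th:maxlinear}). Smoothing removes the defect for every regular $C$ (Theorem \ref{th:smooth}). For known margins we determine its price: over H\"older classes, prediction from $k$ variables has the minimax rate of a problem with $k-1$ variables (Theorem \ref{th:minimax}).

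Our starting point is the description of conditional distributions in terms of extremal storms, which is due to Dombry and \'Eyi-Minko \cite{DEM} (see also \cite{DEMR}, and \cite{WS} for the max-linear case). Concurrence was studied in \cite{DRS}. These works describe a fixed model, while our results concern the behavior of the kernel as the model varies.

Section 2 fixes notation. Section 3 identifies the conditional distributions which uniform convergence preserves, and Section 4 characterizes conditional convergence. Section 5 treats max-linear and smoothed approximations, and Section 6 turns to estimation.

\section{Notation and preliminaries}

Throughout, $I=\{1,\ldots,k\}$, the index $0$ refers to the response, and $\Cev$ denotes the family of all $(k+1)$-dimensional Extreme Value copulas. We write $C_n\to C$ for convergence in $\Cev$ with respect to the uniform metric $d_\infty$. Objects belonging to $C_n$ carry the index $n$. We attach unit Fr\'echet margins $G(y)=e^{-1/y}$ to all copulas, which affects none of the notions considered.

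Every non-negative random vector $W=(W_1,\ldots,W_k,W_0)$ with unit means defines some $C\in\Cev$ via
\begin{equation}\label{eq:V}
\PP(X\le x,Y\le y)=e^{-V(x,y)},\qquad V(x,y)=\EE\max\Big(\frac{W_1}{x_1},\ldots,\frac{W_k}{x_k},\frac{W_0}{y}\Big).
\end{equation}
Every $C\in\Cev$ arises in this way, and the law $H$ of $W$, the \emph{spectral measure}, is unique under the normalization $W_0+\cdots+W_k=k+1$, which we adopt (see \cite{dHR,GS}). The set of spectral measures is weakly compact, so $H\mapsto C$ is a homeomorphism. We call $C$ \emph{max-linear} if $H$ has finite support, and set $V_0(x)=V(x,\infty)$.

Let $K(x,y)=\PP(Y\le y\mid X=x)$ denote a version of the Markov kernel, and put $\kappa=K(X,\cdot)$. With $\|\cdot\|$ the norm of $L^2(\PP\otimes G)$, the coefficient of \cite{AC} is
\[
T(C)=6\|\kappa\|^2-2 .
\]
For $k=1$ it is the measure called $r$ in \cite{KFT}.

Let $\Gamma_1<\Gamma_2<\cdots$ be a unit rate Poisson process and let $W^1,W^2,\ldots$ be independent copies of $W$, independent of it. The \emph{storms} $W^j/\Gamma_j$ form a Poisson process whose componentwise maximum is distributed as $(X,Y)$. We always realize $(X,Y)$ in this way. The intensity $\Lambda$ of the storms is homogeneous of order $-1$, and for measurable $g\ge0$
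\begin{equation}\label{eq:Lambda}
\int_{\{p_i>0\}}g(p)\dd\Lambda(p)=\int_0^\infty\EE\Big[\frac{W_i}{t}\,g\Big(\frac{tW}{W_i}\Big);\,W_i>0\Big]\frac{\mathrm{d}t}{t}.
\end{equation}
In particular each maximum is almost surely attained by exactly one storm. The storms attaining one of $X_1,\ldots,X_k$ are called \emph{extremal}. We denote their number by $N$. They induce a random partition of $I$ into $N$ blocks. Since $\Gamma_j/\Gamma_{j'}$ has no atoms for $j\ne j'$, every countable set $A$ fulfills
\begin{equation}\label{eq:noatoms}
\PP(i\text{ and }l\text{ lie in different blocks},\ X_l/X_i\in A)=0 .
\end{equation}

For a partition $\pi=\{B_1,\ldots,B_m\}$ of $I$ let $\Delta_\pi$ be the cone of all $(p^1,\ldots,p^m)$ with $p_i^a>0$ and $p^a_i>p^b_i$ for $i\in B_a$ and $b\ne a$, and write $x_i=\max_ap^a_i$. By the multivariate Mecke formula \cite{LP}, the law of the extremal storms, restricted to the event that the partition is $\pi$ and $Y\le y$, is
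\begin{equation}\label{eq:mecke}
\one_{\Delta_\pi}\,\one\{\max\nolimits_ap_0^a\le y\}\,e^{-V(x,y)}\dd\Lambda(p^1)\cdots\mathrm{d}\Lambda(p^m),\qquad y\in(0,\infty],
\end{equation}
see \cite{DEM}. The exponential factor is the probability that no further storm exceeds $(x,y)$.

Densities on $(0,\infty)^k$ will be taken with respect to $\mathrm{d}\nu=\prod_i\mathrm{d}x_i/x_i$, and we write $D_i=x_i\,\partial/\partial x_i$ and $D_B=\prod_{i\in B}D_i$. For $i\in I$ let $A_i(x)$ be the event that $W_i>0$ and $W_l/x_l<W_i/x_i$ for all $l\in I\setminus\{i\}$, and set
\[
\alpha_i(x,y)=\EE\Big[\frac{W_i}{x_i};\ A_i(x),\ \frac{x_iW_0}{W_i}\le y\Big],\qquad q_i(x,y)=\frac{\alpha_i(x,y)}{\alpha_i(x,\infty)},
\]
with $0/0=1$. Each $q_i(x,\cdot)$ is a distribution function on $[0,\infty)$. Furthermore put
\begin{equation}\label{eq:circ}
f^\circ(x)=e^{-V_0(x)}\prod_{i\in I}\alpha_i(x,\infty),\qquad K^\circ(x,y)=e^{V_0(x)-V(x,y)}\prod_{i\in I}q_i(x,y).
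\end{equation}
By \eqref{eq:Lambda} and \eqref{eq:mecke}, $f^\circ$ is the density of $X$ on $\{N=k\}$.

Suppose now that $X$ is absolutely continuous, and let $\emptyset\ne B\subseteq I$. Formula \eqref{eq:mecke}, applied to $X_B$ and the partition with one block, shows that the $B$-marginal of $\Lambda$ is absolutely continuous on $(0,\infty)^B$. Hence the measure
\[
\Lambda\big(p_B\in\mathrm{d}x_B,\ p_l<x_l\text{ for }l\in I\setminus B,\ p_0\le y\big)
\]
has a density $\alpha_B(x,y)$ with respect to $\prod_{i\in B}\mathrm{d}x_i/x_i$. Disintegrating $H$, we choose it jointly measurable, homogeneous of order $-1$, and a multiple of a distribution function in $y$, with $\alpha_{\{i\}}=\alpha_i$. The function $\alpha_B(\cdot,y)$ is locally integrable and equals $-D_BV(\cdot,y)$ in the sense of distributions. By \eqref{eq:mecke} the density of $X$ on $\{Y\le y\}$ and the kernel are
\begin{equation}\label{eq:density}
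f(x,y)=e^{-V(x,y)}\sum_\pi\prod_{B\in\pi}\alpha_B(x,y),\qquad K(x,y)=\frac{f(x,y)}{f(x,\infty)} .
\end{equation}

\begin{Def}
A copula $C\in\Cev$ is \emph{regular} if $X$ is absolutely continuous and $\alpha_I(\cdot,\infty)>0$ almost everywhere.
\end{Def}

Regularity concerns only the predictors and involves no smoothness. It implies $\PP(A_i(x)\cap A_i(x'))>0$ for all $x,x'$, and hence $f^\circ>0$ everywhere.

For $k\ge2$ the law of the predictors varies with the copula, and there are two natural ways to compare kernels.

\begin{Def}
Suppose that $C_n\to C$. We say that $C_n$ converges \emph{conditionally} to $C$ if $(X_n,\kappa_n)$ converges in distribution to $(X,\kappa)$, where distribution functions carry the weak topology. For regular $C$ we write $C_n\xrightarrow{\mathrm{wcc}}C$ (\emph{weak conditional convergence}) if $K_n(x,\cdot)\to K(x,\cdot)$ weakly for Lebesgue almost every $x$.
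\end{Def}

The first notion is convergence in Hellwig's information topology (see \cite{BBBE}), and evaluates each kernel at data from its own model. The second extends the definition in \cite{KFT}, and evaluates all kernels at data from $C$. It does not depend on the versions chosen, since $K_n$ is determined almost everywhere on $\{f_n^\circ>0\}$ and $f_n^\circ\to f^\circ>0$ almost everywhere by Lemma \ref{lem:q} below.

\section{Uniform convergence and concurrent storms}

An extremal storm is \emph{concurrent} if its block has at least two elements. Let $S\subseteq I$ be the union of the one-element blocks, and let $Z$ be the largest response coordinate of a concurrent storm ($Z=0$ if there is none). Define
\[
\kappa^*(y)=\PP(Y\le y\mid X,S,Z),\qquad T^*(C)=6\|\kappa^*\|^2-2 .
\]
Since $\kappa=\EE(\kappa^*\mid X)$ we have
\begin{equation}\label{eq:gap}
T^*(C)-T(C)=6\|\kappa^*-\kappa\|^2\ge0 .
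\end{equation}
The main result of this section requires no regularity.

\begin{Th}\label{th:main}
For $C,C_1,C_2,\ldots\in\Cev$ the following assertions are equivalent:
\begin{enumerate}
\item[(a)] $C_n\to C$.
\item[(b)] The storm processes can be realized on one probability space in such a way that, almost surely, $(X_n,Y_n)\to(X,Y)$ and $\kappa_n^*\to\kappa^*$ weakly.
\end{enumerate}
In particular $T^*$ is continuous on $(\Cev,d_\infty)$.
\end{Th}

We prepare the proof with two lemmata. The first is a consequence of the decomposition in \cite{DEM}.

\begin{Lemma}\label{lem:formula}
Almost surely $\alpha_i(X,\infty)>0$ for all $i\in S$, and
\begin{equation}\label{eq:star}
\kappa^*(y)=\one\{Z\le y\}\,e^{V_0(X)-V(X,y)}\prod_{i\in S}q_i(X,y).
\end{equation}
The same formula holds if we condition on $X$ and on all coordinates of the concurrent storms.
\end{Lemma}

\begin{proof}
In \eqref{eq:mecke} apply \eqref{eq:Lambda} to each storm whose block is a singleton $\{i\}$, with $t=x_i$. Given $x$, the conditions on this storm are $p_l<x_l$ for $l\in I\setminus\{i\}$ and $p_0\le y$. Integrating out its direction therefore gives the factor $\alpha_i(x,y)\,\mathrm{d}x_i/x_i$. We obtain the joint law of $X$ and the concurrent storms on $\{Y\le y\}$. For $y=\infty$ it does not charge the set where one of these factors vanishes. For finite $y$ it equals the law for $y=\infty$ multiplied by the right-hand side of \eqref{eq:star}, which is a function of $(X,S,Z)$.
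\end{proof}

\begin{Lemma}\label{lem:q}
Suppose that $C_n\to C$, that $x^n\to x\in(0,\infty)^k$, and that for no $l\in I\setminus\{i\}$ the ratio $x_l/x_i$ is an atom of $W_l/W_i$ on $\{W_i>0\}$. Then $\alpha_{n,i}(x^n,\infty)\to\alpha_i(x,\infty)$. If this limit is positive, then $q_{n,i}(x^n,\cdot)\to q_i(x,\cdot)$ weakly.
\end{Lemma}

\begin{proof}
By Skorokhod's theorem we may assume $W_n\to W$ almost surely. For bounded continuous $g$ we then have, almost surely,
\[
W_{n,i}\one_{A_{n,i}(x^n)}\,g(x_i^nW_{n,0}/W_{n,i})\longrightarrow W_i\one_{A_i(x)}\,g(x_iW_0/W_i).
\]
Indeed, on $\{W_i=0\}$ the first factor tends to zero, and on $\{W_i>0\}$ the assumption excludes equality in the inequalities defining $A_i(x)$. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Clearly (b) implies (a). Assume (a). Use the same $\Gamma_j$ for all $n$ and choose, independently for each $j$, vectors $W_n^j\to W^j$. We refer to this as the \emph{storm coupling}.

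All spectral vectors are bounded by $k+1$ and $\Gamma_j\to\infty$. So outside a finite set of indices $j$ all storms, for all $n$, are smaller than half the smallest coordinate of $(X,Y)$. In the limit model each maximum is attained by exactly one storm, hence for large $n$ it is attained by the storm with the same index. Thus, almost surely, the partitions eventually agree, the extremal storms converge, and $(X_n,Y_n,Z_n)\to(X,Y,Z)$.

By \eqref{eq:noatoms} and Lemma \ref{lem:formula}, the point $x=X$ almost surely fulfills all assumptions of Lemma \ref{lem:q} for every $i\in S$. Moreover $V_n\to V$ locally uniformly on $(0,\infty)^k\times(0,\infty]$. Every factor in \eqref{eq:star} is therefore a weakly convergent sequence of distribution functions, and (b) follows. Dominated convergence yields $T^*(C_n)\to T^*(C)$.
\end{proof}

\begin{Rem}
On $\{N=k\}$ we have $\kappa^*=K^\circ(X,\cdot)$. Since $\kappa$ is the best approximation of $\kappa^*$ by a function of $X$, equation \eqref{eq:gap} gives $T^*(C)-T(C)\le6\,\PP(N<k)$. For $k=1$ there are no concurrent storms, so $K=K^\circ$, and Lemma \ref{lem:q} recovers the weak conditional convergence proved in \cite{KFT}.
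\end{Rem}

\section{Conditional convergence}

We start with a standard Hilbert space argument, which shows that $T$ detects conditional convergence (compare \cite{AF}).

\begin{Lemma}\label{lem:T}
Suppose that $C_n\to C$. Then $\liminf_nT(C_n)\ge T(C)$, and the following assertions are equivalent:
\begin{enumerate}
\item[(a)] $C_n$ converges conditionally to $C$.
\item[(b)] $T(C_n)\to T(C)$.
\item[(c)] In the storm coupling, $\kappa_n\to\kappa$ weakly in probability.
\end{enumerate}
All three hold if, for every $y\in(0,\infty]$,
\begin{equation}\label{eq:tv}
\sup_{A\ \mathrm{Borel}}\big|\PP(X_n\in A,Y_n\le y)-\PP(X\in A,Y\le y)\big|\to0 .
\end{equation}
\end{Lemma}

\begin{proof}
Work in the storm coupling. For bounded continuous $g$,
\[
\langle\kappa_n,g(X_n,\cdot)\rangle=\EE\int\one\{Y_n\le y\}g(X_n,y)\dd G(y)\to\langle\kappa,g(X,\cdot)\rangle ,
\]
and $\|g(X_n,\cdot)-g(X,\cdot)\|\to0$. Approximating $K$ by such $g$ gives $\langle\kappa_n,\kappa\rangle\to\|\kappa\|^2$, that is,
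\[
T(C_n)-T(C)=6\|\kappa_n-\kappa\|^2+o(1).
\]
The $L^2(G)$-distance of distribution functions is bounded and metrizes weak convergence. This proves the inequality and the equivalence of (b) and (c). The implications (c)$\Rightarrow$(a)$\Rightarrow$(b) are immediate. Finally, \eqref{eq:tv} implies (b) by dominated convergence, because
\[
\EE K(X,y)^2=\sup_{0\le g\le1}\EE\big(2g(X)\one\{Y\le y\}-g(X)^2\big).\qedhere
\]
\end{proof}

\begin{Th}\label{th:interval}
For every $C\in\Cev$ the set of all limits of $T(C_n)$ along sequences $C_n\to C$ in $\Cev$ is $[T(C),T^*(C)]$. In particular, every such sequence converges conditionally if, and only if, $T(C)=T^*(C)$.
\end{Th}

\begin{proof}
Lemma \ref{lem:T}, the inequality $T\le T^*$ and the continuity of $T^*$ show that all limits lie in the interval.

Call a max-linear copula \emph{separating} if its atoms $w^1,\ldots,w^m$ have positive coordinates and, for all $i\ne l$ in $I$, the $m$ ratios $w_l^a/w_i^a$ are distinct. Separating copulas are dense in $\Cev$: discretize $H$, perturb the atoms, and rescale the coordinates to unit means. Neither this rescaling nor the normalization of the atoms destroys distinctness. For a separating copula \eqref{eq:noatoms} shows that, almost surely, $i$ and $l$ share a block exactly if $X_l/X_i=w_l^a/w_i^a$ for some $a$. The corresponding storm is then $X_iw^a/w_i^a$. So $(S,Z)$ is a function of $X$ and $T=T^*$. For separating $C_n\to C$ we get $T(C_n)=T^*(C_n)\to T^*(C)$.

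For the intermediate values let $C_{n,t}$ have spectral measure $(1-t)H+tH_n$, $t\in[0,1]$. Realize all these models by drawing the $j$-th direction from $H_n$ if $U_j\le t$ and from $H$ otherwise, with independent uniform variables $U_j$. For fixed $t$ only finitely many storms matter, so almost surely the vector of maxima is constant on a neighborhood of $t$. Its law is thus continuous in $t$ in total variation, and $t\mapsto T(C_{n,t})$ is continuous by Lemma \ref{lem:T}. Every value in $[T(C),T^*(C))$ therefore equals $T(C_{n,t_n})$ for large $n$ and suitable $t_n$, and $C_{n,t_n}\to C$.
\end{proof}

In the regular case the copulas for which the bivariate theorem survives can be listed.

\begin{Th}\label{th:regression}
Let $k\ge2$ and let $C$ be regular. Then the following assertions are equivalent:
\begin{enumerate}
\item[(a)] Every sequence $C_n\to C$ in $\Cev$ converges conditionally.
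\item[(b)] There are $c_0,\ldots,c_k\ge0$ and a unit Fr\'echet variable $X_0$ independent of $X$ such that $(X,Y)$ has the law of $(X,\max(c_0X_0,c_1X_1,\ldots,c_kX_k))$.
\end{enumerate}
If $C$ is moreover absolutely continuous, they hold only if $X$ and $Y$ are independent.
\end{Th}

\begin{proof}
Write $g(x)=\max_{i\in I}c_ix_i$. By uniqueness of the spectral measure, (b) says that for some $c_1,\ldots,c_k\ge0$
\begin{equation}\label{eq:reg}
W_0=g(W_I)\quad\text{almost surely on }\{W_I\ne0\}.
\end{equation}
In this case $Y$ is the maximum of $g(X)$ and of the contribution of the storms with $p_I=0$, which is independent of $(X,S,Z)$. Hence $\kappa^*=\kappa$, and (a) follows from Theorem \ref{th:interval}.

Conversely, (a) and \eqref{eq:gap} give $\kappa^*=\kappa$ almost surely. Considering the event $\{N=k\}$, on which $X$ has the positive density $f^\circ$, we get $K=K^\circ$ almost everywhere. On $\{N=1\}$ the vector $X$ has the almost everywhere positive density $e^{-V_0}\alpha_I(\cdot,\infty)$, and $S=\emptyset$ because $k\ge2$. Comparing \eqref{eq:circ} and \eqref{eq:star} we find a set $D$ of full measure such that, for $x\in D$, the product $\prod_iq_i(x,\cdot)$ is the distribution function of a constant $\gamma(x)$. This product is the distribution function of a maximum of independent variables. So all $q_i(x,\cdot)$ are concentrated on $[0,\gamma(x)]$, and at least one of them is the point mass at $\gamma(x)$.

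If $q_i(x,\cdot)$ is degenerate for some $x$, then $W_0/W_i$ is almost surely equal to a constant $c_i$ on $A_i(x)$. As $\PP(A_i(x)\cap A_i(x'))>0$, this constant does not depend on $x$, and $q_i(x',\cdot)$ has an atom at $c_ix_i'$ for every $x'$. For all other $i$ put $c_i=0$. It follows that $\gamma=g$ on $D$.

Let $D'\subseteq D$ be countable and dense. Almost surely, for all $x\in D'$ and $i\in I$,
\begin{equation}\label{eq:ineq}
W_0\le W_i\,g(x)/x_i\quad\text{on }A_i(x).
\end{equation}
Equality holds if $c_ix_i>c_lx_l$ for all $l\ne i$, since then only $q_i(x,\cdot)$ can be the point mass at $g(x)$. Given $W_I\ne0$, choose $i$ with $W_i>0$ and $c_iW_i=g(W_I)$, and let $x\in D'$ vary so that $x_l/x_i$ tends to $W_l/W_i$ strictly from above for all $l\ne i$. Then \eqref{eq:ineq} gives $W_0\le g(W_I)$. If $g(W_I)>0$, the maximizing index is almost surely unique, because the bivariate predictor marginals of $\Lambda$ are absolutely continuous on $(0,\infty)^2$. The equality case then applies, which proves \eqref{eq:reg}.

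For the last assertion notice that $\PP(Y=g(X))>0$ unless $c_1=\cdots=c_k=0$.
\end{proof}

Which sequences, then, do converge conditionally? For regular $C$ consider the polynomials
\[
Q_{x,y}(r)=\sum_\pi r^{|\pi|-1}\prod_{B\in\pi}\alpha_B(x,y).
\]
The degree of $Q_{x,\infty}$ is $k-1$, and by \eqref{eq:density} and homogeneity
\begin{equation}\label{eq:ray}
K(x/r,y/r)=e^{r(V_0(x)-V(x,y))}\,\frac{Q_{x,y}(r)}{Q_{x,\infty}(r)},\qquad r>0 .
\end{equation}

\begin{Def}
A regular copula is \emph{reduced} if, for almost every $x$, the polynomials $Q_{x,y}$, $y\in(0,\infty]$, have no common complex zero.
\end{Def}

\begin{Ex}\label{ex:gumbel}
The Gumbel copula with parameter $\theta\in(1,\infty)$ has $V^\theta=y^{-\theta}+\sum_ix_i^{-\theta}$ and
\[
\alpha_B=b_{|B|}\,V^{1-|B|\theta}\prod_{i\in B}x_i^{-\theta},\qquad b_m=\prod_{j=1}^{m-1}(j\theta-1)>0 .
\]
Thus $Q_{x,y}(r)$ is a positive multiple of $P(rV(x,y))$ for a fixed polynomial $P$ with $P(0)>0$. Since $V(x,y)\to\infty$ for $y\to0$, the copula is reduced.
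\end{Ex}

\begin{Ex}
Every non-degenerate H\"usler--Reiss copula is reduced. In the coordinates $w=\log p$ the measure $\Lambda$ has a positive density, and given any coordinates the remaining ones are non-degenerate Gaussian (see \cite{DEMR}). Let $b_0+b\cdot w_I$ and $\sigma^2$ be the mean and the variance of $w_0$ given $w_I$. For fixed $x$ each $\alpha_B(x,e^v)$ is a mixture of shifted normal distribution functions, hence entire in $v$. At $v=b_0+b\cdot\log x+\mathrm{i}t$ its derivative is
\[
e^{t^2/(2\sigma^2)}\int_{(-\infty,0)^{I\setminus B}}g_B(s)\exp\Big(\frac{\mathrm{i}t}{\sigma^2}\sum_{l\in I\setminus B}b_ls_l\Big)\dd s
\]
with a positive Gaussian function $g_B$ (for $B=I$ the integral is a positive constant). Integrating by parts once in each of the $m$ variables with $b_l\ne0$ shows that the integral is $(c+o(1))t^{-m}$ as $t\to\infty$, with $c\ne0$. Hence $|\alpha_B|=\exp(t^2/(2\sigma^2)+O(\log t))$ along this line, and for fixed $r\ne0$ the partition into singletons dominates all other terms of $Q_{x,e^v}(r)$. This entire function of $v$ can therefore not vanish for all real $v$. Since $Q_{x,y}(0)=\alpha_I(x,y)>0$, there is no common zero.
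\end{Ex}

\begin{Th}\label{th:tv}
Let $C$ be regular and reduced, and let $C_n\to C$ be an arbitrary sequence in $\Cev$. Then the following assertions are equivalent:
\begin{enumerate}
\item[(a)] $C_n$ converges conditionally to $C$.
\item[(b)] $T(C_n)\to T(C)$.
\item[(c)] Condition \eqref{eq:tv} holds for every $y\in(0,\infty]$.
\end{enumerate}
In particular, {\rm(b)} implies that the law of $X_n$ converges to that of $X$ in total variation.
\end{Th}

\begin{proof}
By Lemma \ref{lem:T} it suffices to derive (c) from $\kappa_n\to\kappa$ in probability in the storm coupling. The idea is that the denominator in \eqref{eq:ray}, and with it the conditional probability of $\{N=k\}$, can be read off from the kernel.

\emph{Step 1: a version of \eqref{eq:ray} for arbitrary $C_n$.}
Put $R_n=V_{n,0}(X_n)$ and $\Theta_n=R_nX_n$, and let $E_n$ be $R_n$ times the largest response coordinate of an extremal storm. Dividing all storms by $c$ multiplies $R_n$ by $c$ and $\Lambda_n^{\otimes m}$ by $c^m$, and it leaves $(\Theta_n,E_n)$ fixed. By \eqref{eq:mecke}, given $N_n=m$ and $(\Theta_n,E_n)$, the variable $R_n$ therefore has density $r^{m-1}e^{-r}/(m-1)!$. Define random polynomials
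\[
P_{n,z}(r)=\sum_{m=1}^k\PP(N_n=m,E_n\le z\mid\Theta_n)\,\frac{r^{m-1}}{(m-1)!}.
\]
Given $\Theta_n$, the variable $R_n$ has density $e^{-r}P_{n,\infty}(r)$, and Bayes' formula and \eqref{eq:mecke} yield
\begin{equation}\label{eq:rayn}
\kappa_n(z/R_n)=e^{R_n(1-V_n(\Theta_n,z))}\,\frac{P_{n,z}(R_n)}{P_{n,\infty}(R_n)} .
\end{equation}
Likewise, $\omega_n(X_n):=\PP(N_n=k\mid X_n)$ is the term of degree $k-1$ of $P_{n,\infty}(R_n)$, divided by $P_{n,\infty}(R_n)$. For the limit, $\omega(X)=f^\circ(X)/f(X,\infty)>0$ is obtained in the same way from $Q_{\Theta,\infty}(R)$.

\emph{Step 2: $\omega_n(X_n)\to\omega(X)$ in probability.}
We have $(\Theta_n,R_n)\to(\Theta,R)$ almost surely. Choose a countable dense set $\mathcal{Z}\subset(0,\infty)$ containing no atom of $RY$. For $z\in\mathcal Z$ the function $\kappa$ is almost surely continuous at $z/R$, so \eqref{eq:ray} and \eqref{eq:rayn} give
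\begin{equation}\label{eq:ratio}
\frac{P_{n,z}(R_n)}{P_{n,\infty}(R_n)}\to\frac{Q_{\Theta,z}(R)}{Q_{\Theta,\infty}(R)}\quad\text{in probability.}
\end{equation}
The coefficients of the $P_{n,z}$ lie in $[0,1]$. Hence every subsequence has a further subsequence along which $(P_{n,z})_{z\in\mathcal Z\cup\{\infty\}}$ converges in distribution to some family $(P_z)$, jointly with $\Theta$, $R$ and the $Q_{\Theta,z}$.

The formula for the conditional density of $R_n$ passes to the limit: given $\Theta$ and $(P_z)$, the variable $R$ has density $e^{-r}P_\infty(r)$. In particular $P_\infty\ne0$, and the conditional law of $R$ has no atoms. By \eqref{eq:ratio} the polynomial $P_zQ_{\Theta,\infty}-Q_{\Theta,z}P_\infty$ almost surely vanishes at $R$, so it almost surely vanishes identically.

By right-continuity in $z$, the $Q_{\Theta,z}$ with $z\in\mathcal Z$ have no common zero. It follows that $Q_{\Theta,\infty}$ divides $P_\infty$. The first polynomial has degree $k-1$ and the second has degree at most $k-1$, so they are proportional. Thus $\omega_n(X_n)-\omega(X)\to0$ in distribution along the subsequence, which proves the claim.

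\emph{Step 3: total variation.}
We use the following observation. Suppose that $\phi_n(X_n)\to\phi(X)$ in probability for $[0,1]$-valued functions, and that measures $\mu_n\le\PP^{X_n}$ converge in total variation to $\mu\le\PP^X$. Then $\phi_n\to\phi$ in $L^1(\mu)$. Indeed, for every continuous $g$ with values in $[0,1]$,
\[
\limsup_n\int|\phi_n-\phi|\dd\mu\le\lim_n\EE|\phi_n-g|(X_n)+\EE|\phi-g|(X)=2\,\EE|\phi-g|(X),
\]
and the right-hand side can be made arbitrarily small.

By Lemma \ref{lem:q} we have $f_n^\circ\to f^\circ$ almost everywhere, and $\PP(N_n=k)\to\PP(N=k)$. Scheff\'e's lemma gives convergence in $L^1(\nu)$, so the observation yields $\omega_n\to\omega$ in $L^1(f^\circ\nu)$. Since $\omega_n\,\mathrm{d}\PP^{X_n}=f_n^\circ\,\mathrm{d}\nu$, the law of $X_n$ dominates the measure with density $\one\{\omega_n>0\}f_n^\circ/\omega_n$. These densities converge locally in measure to $f^\circ/\omega$, the probability density of $X$. Hence $\PP^{X_n}\to\PP^X$ in total variation.

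Finally fix $y<\infty$. As $\PP(Y=y)=0$, we have $K_n(X_n,y)\to K(X,y)$ in probability. The observation, now with $\mu_n=\PP^{X_n}$, gives \eqref{eq:tv}.
\end{proof}

\section{Max-linear and smoothed approximations}

In \cite{KFT} checkerboard copulas were shown to be dense with respect to weak conditional convergence. Within $\Cev$ the natural discrete models are the max-linear copulas, which are dense in this sense for $k=1$. For $k\ge2$ their kernels still converge, but in general not to $K$.

\begin{Th}\label{th:maxlinear}
Let $C$ be regular and let $C_n\to C$ be max-linear. Then $K_n(x,\cdot)\to K^\circ(x,\cdot)$ weakly for almost every $x$. If $k\ge2$ and $C$ is reduced, then $K^\circ(x,\cdot)\ne K(x,\cdot)$ for almost every $x$, and $C_n$ does not converge conditionally to $C$ either.
\end{Th}

\begin{proof}
On $\{N_n<k\}$ the vector $X_n$ lies in a fixed finite union of hyperplanes. Off these hyperplanes $\kappa_n^*=K_n^\circ(X_n,\cdot)$, hence $K_n=K_n^\circ$ almost everywhere on $\{f_n^\circ>0\}$. For almost every $x$, Lemma \ref{lem:q} shows that $f_n^\circ(x)>0$ eventually and that $K_n^\circ(x,\cdot)\to K^\circ(x,\cdot)$ weakly.

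By \eqref{eq:ray}, the equality $K(x/r,\cdot)=K^\circ(x/r,\cdot)$ means that $Q_{x,y}(r)=Q_{x,\infty}(r)\prod_iq_i(x,y)$ for all $y$. If this holds for infinitely many $r$, then all $Q_{x,y}$ are multiples of $Q_{x,\infty}$, which has a zero when $k\ge2$. For reduced $C$ the two kernels therefore agree at only finitely many points of almost every ray.

Lastly, the singular part of $\PP^{X_n}$ has mass $\PP(N_n<k)\to\PP(N<k)>0$, so Theorem \ref{th:tv} excludes conditional convergence.
\end{proof}

\begin{Ex}
For the trivariate Gumbel copula with parameter $\theta>1$, Example \ref{ex:gumbel} gives
\[
K^\circ=e^{V_0-V}\Big(\frac{V_0}{V}\Big)^{2\theta-2},\qquad K=K^\circ\cdot\frac{1+(\theta-1)/V}{1+(\theta-1)/V_0}<K^\circ .
\]
In the limit, every max-linear approximation thus underestimates all conditional exceedance probabilities. Letting first $y\to\infty$ and then $V_0(x)\to0$, the ratio $(1-K^\circ)/(1-K)$ tends to $(2\theta-2)/(2\theta-1)$, which is $1/3$ for $\theta=5/4$.
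\end{Ex}

The defect can be removed without leaving $\Cev$. Let $\xi_1,\ldots,\xi_k$ be independent of each other and of $W$, with a fixed $C^\infty$ density supported in $[-1,1]$. For $h>0$ let $C^h\in\Cev$ be obtained from \eqref{eq:V} by replacing $W_i$ with $W_ie^{h\xi_i}/\EE e^{h\xi_i}$ for $i\in I$.

\begin{Th}\label{th:smooth}
Let $C$ be regular and $C_n\in\Cev$. If $h_n\to0$ and $d_\infty(C_n,C)=o(h_n^k)$, then $C_n^{h_n}\xrightarrow{\mathrm{wcc}}C$.
\end{Th}

\begin{proof}
In the variable $\log x$ we have $V^h=V*\rho_h$, where $\rho_h$ is a smooth probability density supported in $[-2h,2h]^k$, with $\rho_h=O(h^{-k})$ and $\int|D_B\rho_h|=O(h^{-|B|})$. In particular $C_n^{h_n}\to C$. Fix $y\in(0,\infty]$. Since $V_n-V=O(d_\infty(C_n,C))$ locally uniformly,
\[
-D_BV_n^{h_n}(x,y)=(\alpha_B*\rho_{h_n})(x,y)+O\big(d_\infty(C_n,C)\,h_n^{-k}\big)\to\alpha_B(x,y)
\]
at every Lebesgue point $x$ of $\alpha_B(\cdot,y)$. For almost every $x$ this holds simultaneously for all non-empty $B$, all rational $y$ and $y=\infty$. As $f(x,\infty)\ge f^\circ(x)>0$, formula \eqref{eq:density} shows that the conditional distribution functions converge at all rational $y$, hence weakly.
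\end{proof}

\section{Consequences for the estimation of Extreme Value copulas}

\subsection{Rank-based estimation}
Consider a sample of size $n$ from a distribution with continuous margins and copula $C\in\Cev$, and let $\hat E_n$ denote the empirical distribution function of the normalized ranks. Kiefer's inequality \cite{Kiefer} and the Lipschitz continuity of copulas give the well-known bound
\begin{equation}\label{eq:kiefer}
\PP\big(d_\infty(\hat E_n,C)>t\big)\le c_1e^{-c_2nt^2},
\end{equation}
with positive constants depending only on $k$. For each configuration of ranks choose a max-linear $\hat C_n$ whose distance to $\hat E_n$ is within $1/n$ of the infimum over $\Cev$. Then $d_\infty(\hat C_n,C)=O(\sqrt{\log n/n})$ almost surely, and Section 5 has the following consequence.

\begin{Cor}
Let $C$ be regular. If $h_n\to0$ and $nh_n^{2k}/\log n\to\infty$, then $\hat C_n^{h_n}\xrightarrow{\mathrm{wcc}}C$ almost surely. In contrast, the kernels of every strongly consistent estimator with max-linear values almost surely converge to $K^\circ$ almost everywhere.
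\end{Cor}

Without restrictions on $C$, the interval of Theorem \ref{th:interval} describes exactly what the ranks can certify about $T(C)$. Such one-sided phenomena go back to Donoho \cite{Donoho}; see \cite{BD} for the class of all copulas.

\begin{Th}\label{th:conf}
Let $\gamma\in(0,1)$.
\begin{enumerate}
\item[(i)] Let $U$ be a function of the ranks of a sample of size $n$. If $\PP_C(T(C)\le U)\ge1-\gamma$ for all $C\in\Cev$, then $\PP_C(T^*(C)\le U)\ge1-\gamma$ for all $C\in\Cev$.
\item[(ii)] There are rank statistics $L_n\le U_n$ such that $\PP_C(L_n\le T(C)\le U_n)\ge1-\gamma$ for all $n$ and all $C\in\Cev$, and such that $L_n\to T(C)$ and $U_n\to T^*(C)$ almost surely for every $C\in\Cev$.
\end{enumerate}
\end{Th}

\begin{proof}
(i) Choose $C_m\to C$ with $T(C_m)\to T^*(C)$. As $U$ takes only finitely many values, $\{U\ge T(C_m)\}\subseteq\{U\ge T^*(C)\}$ for large $m$. Ties have probability zero, so the law of the ranks under $C_m$ converges to their law under $C$. The assertion follows.

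(ii) Let $L_n$ and $U_n$ be the infimum and the supremum of $T$ over all $C'\in\Cev$ with $d_\infty(C',\hat E_n)<cn^{-1/3}$, or $0$ and $1$ if there is no such $C'$. By \eqref{eq:kiefer} the coverage holds for $c$ large enough. Almost surely this set is eventually an open neighborhood of $C$, and its diameter tends to zero. Theorem \ref{th:interval} gives both limits.
\end{proof}

\subsection{The minimax rate}
We finally determine how well the kernel can be estimated at a fixed point $x^0\in(0,\infty)^k$. In this subsection the margins are known, so we observe $n$ independent copies of $(X,Y)$.

For $\beta,L>0$ let $\mathcal H(\beta,L)$ consist of all regular $C$ with the following two properties. First, for all non-empty $B\subseteq I$ and all $y\in(0,\infty]$, a version of $\alpha_B(\cdot,y)$, viewed as a function of $\log x$, has H\"older norm of order $\beta$ at most $L$ on $\log x^0+[-1,1]^k$. Second, these versions fulfill $\alpha_{\{i\}}(x^0,\infty)\ge1/L$ for $i\in I$. We use them in \eqref{eq:density} to define $K(x^0,\cdot)$.

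\begin{Th}\label{th:minimax}
Let $k\ge2$ and $\beta>0$, and let $L$ be sufficiently large. With known margins, as $n\to\infty$,
\[
\inf_{\hat K}\ \sup_{C\in\mathcal H(\beta,L)}\EE\int\big|\hat K(y)-K(x^0,y)\big|\dd G(y)\ \asymp\ n^{-\beta/(2\beta+k-1)} .
\]
\end{Th}

\begin{proof}
Put $h=n^{-1/(2\beta+k-1)}$. Constants depend only on $k,\beta,L$ and $x^0$.

\emph{Upper bound.} We smooth Pickands' estimator \cite{Pickands} of $M=1/V$. Since $0<M\le x_1$ and $D_iM=M^2\alpha_{\{i\}}$, the functions $D_BM$ and $D_B(M^2)$, $B\subseteq I$, have bounded H\"older norms of order $\beta$ on the cube, uniformly in $y$. Homogeneity of $V$ gives
\begin{equation}\label{eq:pick}
\int_0^\infty t^j\,\PP(tX\le x,\ tY\le y)\,\frac{\mathrm{d}t}{t}=M(x,y)^j,\qquad j=1,2 .
\end{equation}
Let $\varphi$ be smooth and supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\ldots,\lceil\beta\rceil$, and let $\Phi(s)=\int_{-\infty}^s\varphi$. With $s_i=h^{-1}\log(x_i^0/(tX_i))$ set
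\[
\zeta_B=\int_0^\infty t\,\one\{tY\le y\}\prod_{i\in B}\frac{\varphi(s_i)}{h}\prod_{i\in I\setminus B}\Phi(s_i)\,\frac{\mathrm{d}t}{t}.
\]
By \eqref{eq:pick}, $\EE\zeta_B$ is the convolution of $D_BM$ with the product kernel of bandwidth $h$, evaluated at $x^0$. Hence $\EE\zeta_B=D_BM(x^0,y)+O(h^\beta)$.

We have $|\zeta_\emptyset|=O(1/X_1)$, so $\EE\zeta_\emptyset^2=O(1)$. For $B\ne\emptyset$ the integrand vanishes outside a set of $\mathrm{d}t/t$-measure $2h$. Let $\bar\varphi$ be a smooth probability density which is positive exactly on $(-2,2)$, with distribution function $\bar\Phi$. Then $\varphi^2=O(\bar\varphi)$ and $\Phi^2=O(\bar\Phi)$, and the Cauchy--Schwarz inequality gives
\[
\zeta_B^2\le O(h^{1-|B|})\int_0^\infty t^2\,\one\{tY\le y\}\prod_{i\in B}\frac{\bar\varphi(s_i)}{h}\prod_{i\in I\setminus B}\bar\Phi(s_i)\,\frac{\mathrm{d}t}{t}.
\]
By \eqref{eq:pick} the expectation of the last integral is a local average of $D_B(M^2)$, hence bounded. The sample means of the $\zeta_B$ therefore estimate the $D_BM(x^0,y)$ with mean absolute error $O(h^\beta+(nh^{k-1})^{-1/2})=O(h^\beta)$, uniformly in $y\in(0,\infty]$.

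The function $m\mapsto e^{-1/m}$, extended by zero to $m\le0$, is smooth. So $f=D_Ie^{-1/M}$ is a smooth function of the bounded quantities $D_BM$. Moreover $f(x^0,\infty)$ is bounded below by a known positive constant. Truncate the sample means to the known ranges, insert them into $K=f(x^0,y)/f(x^0,\infty)$, and truncate the denominator from below. The resulting estimator has risk $O(h^\beta)$.

\emph{Lower bound.} Let $C_0$ be the Gumbel copula with $\theta=2$, and take $L$ so large that $C_0\in\mathcal H(\beta,L/2)$. In the coordinates $w=\log p$ its intensity has a positive smooth density $\lambda$. Choose smooth compactly supported functions $\psi$ and $\chi\ne0$ with $\psi(0)=1$ and $\int\chi(s)\dd s=\int e^s\chi(s)\dd s=0$. With $u=\log x^0$ and $\varepsilon=ch^\beta$ put
\[
\delta(w)=\varepsilon\,e^{-w_1}\chi(w_0-w_1)\prod_{i=2}^k\psi\Big(\frac{(w_i-u_i)-(w_1-u_1)}{h}\Big).
\]
The ratio $\delta/\lambda$ is invariant under scaling of $p$ and is $O(\varepsilon)$. By the two conditions on $\chi$, adding $\delta$ changes neither the predictor marginal nor the response marginal of the intensity. So for small $c$ the function $\lambda+\delta$ is the intensity of a regular $C_1\in\Cev$.

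The change of $\alpha_B(x,y)$ is the integral of $\delta$ over $w_l<\log x_l$ ($l\in I\setminus B$) and $w_0\le\log y$, at $w_B=\log x_B$. On the cube its derivatives of order $j$ in $\log x$ are $O(\varepsilon h^{-j})$. Hence $C_1\in\mathcal H(\beta,L)$ for small $c$. At $x^0$, and for $y$ in compact sets, $V$ and all $\alpha_B$ with $B\ne I$ change by $O(\varepsilon h)$, whereas $\alpha_I$ changes by $\varepsilon e^{-u_1}\int_{-\infty}^{\log y-u_1}\chi$. By \eqref{eq:density} the $L^1(G)$-distance of the two kernels at $x^0$ is at least a constant multiple of $\varepsilon$ for large $n$.

The density of $H_1$ with respect to $H_0$ is $1+O(\varepsilon)$, and it differs from one only on a set of measure $O(h^{k-1})$. The Kullback--Leibler divergence thus fulfills $\mathrm{KL}(H_1,H_0)=O(\varepsilon^2h^{k-1})$. To transfer this bound to $(X,Y)$ we use the stopping rule known from exact simulation (see \cite{DEO}). Call $j$ \emph{relevant} if $(k+1)/\Gamma_j$ exceeds some coordinate of the maximum of the first $j-1$ storms. The relevant indices form an initial segment $\{1,\ldots,J\}$, and their storms determine $(X,Y)$. If $j$ is relevant, then in some coordinate all other storms are smaller than $(k+1)/\Gamma_j$. Mecke's formula gives
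\[
\EE J\le(k+1)\int_0^\infty e^{-t/(k+1)}\dd t=(k+1)^2 .
\]
The event $\{j\le J\}$ is determined by the Poisson times and $W^1,\ldots,W^{j-1}$. By Wald's identity the divergence between the two laws of $((\Gamma_j)_j,W^1,\ldots,W^J)$, and hence between the two laws of $(X,Y)$, is at most $(k+1)^2\,\mathrm{KL}(H_1,H_0)$. For the whole sample it is $O(n\varepsilon^2h^{k-1})=O(1)$. Le Cam's two-point bound \cite[Theorem 2.2]{Tsybakov} completes the proof.
\end{proof}

The usual pointwise rate for $k$ predictors is $n^{-\beta/(2\beta+k)}$, so max-stability saves exactly one dimension. For $k=1$ no dimension is left, which explains why the estimators in \cite{KFT} need no smoothing.

\end{document}
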